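\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\SS{\mathbb{S}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}
\def\cE{\mathcal{E}}
\def\cV{\mathcal{V}}
\def\cI{\mathcal{I}}
\def\sM{\mathsf{M}}
\def\sH{\mathsf{H}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title[Curvature obstruction for scaling limits]{Curvature obstruction for scaling limits of\\ determinantal point processes on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Katori and Shirai showed that the spherical and harmonic ensembles, read
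through the exponential map, converge to the Ginibre process and to a
process with a Bessel kernel. We ask on how large a ball this approximation
can hold in total variation if any Borel injection may replace the
exponential map. Let $d\ge2$, and scale the sphere to the radius $L$ at which
the density of points is of order one. We prove that no map works on a ball
of radius $R\gg L^{4/(d+4)}$. This holds for both ensembles and for all
isotropic Hermitian determinantal processes that satisfy a regularity
condition, and within that class the exponent is optimal for every $d$.
For the $N$-point spherical ensemble, Lambert's equal-area map is optimal in
order: it works for $o(N^{2/3})$ points, while the exponential map works
only for $o(N^{1/2})$. For the harmonic ensemble, the suitably scaled
exponential map works exactly when $R=o(L^{4/(d+5)})$; whether another map
does better is left open.
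\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The eigenvalues of an $n\times n$ Haar unitary matrix, placed on a circle of
radius $n$, are approximated on bounded arcs by the determinantal point
process (DPP) with the sine kernel. On a circle the choice of coordinate is
obvious, because arc length is an isometry onto an interval. Katori and
Shirai \cite{KS} proved two analogues on the sphere
$\SS^d_L\subset\R^{d+1}$ of radius $L$:
\begin{align*}
&\text{spherical ensemble of $N$ points, $d=2$, $L=\sqrt N$}
 &&\Longrightarrow\ \text{Ginibre DPP},\\
&\text{harmonic ensemble of degree $n$, $L\sim n$}
 &&\Longrightarrow\ \text{Bessel DPP on $\R^d$},
\end{align*}
where the Bessel DPP has the kernel $(2\pi|x-y|)^{-d/2}J_{d/2}(|x-y|)$.
The convergence is weak, and the points are brought to $\R^d$ by the
exponential map. For $d\ge2$ no isometry is available, so this map is one
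choice among many. We study how large a window can be approximated when the
map is chosen as well as possible.

Let $B_R\subset\R^d$ be the open ball of radius $R$ about the origin. By a
\emph{chart} we mean any non-random Borel injection $\Phi:B_R\to\SS^d_L$;
continuity is not required. Let $h=h(\Phi)\in[0,1]$ be the Hellinger
distance between the ensemble pulled back by $\Phi$ and the limiting DPP
restricted to $B_R$. Since $h^2\le d_{\mathrm{TV}}\le\sqrt2\,h$, convergence
to $0$ or to $1$ means the same for $h$ and for total variation. Our main
result (Theorem~\ref{thm:main}) says that, for $d\ge2$ and
$R_0\le R\le L/R_0$ with a constant $R_0$,
\[
 \frac{h(\Phi)}{(1-h(\Phi))^2}\ \ge\ c\,\frac{R^{(d+4)/2}}{L^2}
 \qquad\text{for every chart $\Phi$.}
\]
So the two laws are asymptotically singular in all charts once
$R\gg L^{4/(d+4)}$. The theorem covers both ensembles and every isotropic
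family satisfying condition (R) of Section~\ref{sec:charts}. In this class
the bound is attained for each $d\ge2$ (Proposition~\ref{prp:example}).

For the two ensembles we also determine when $h\to0$. For $R\ge1$, this
happens if and only if $R=o(R_*)$, with $R_*$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
ensemble & chart & $R_*$\\ \hline
spherical & exponential map, as in \cite{KS} & $N^{1/4}$\\
spherical & Lambert's map, or the best chart & $N^{1/3}$\\
harmonic, $d\ge2$ & exponential map, scale $n$ as in \cite{KS}
 & $n^{\min\{2/(d+1),\,4/(d+5)\}}$\\
harmonic, $d\ge2$ & exponential map, scale $n+d/2$ & $n^{4/(d+5)}$
\end{tabular}
\end{center}
For the harmonic ensemble, the best exponent over all charts therefore lies
between $4/(d+5)$ and $4/(d+4)$. We do not determine it.

Quantitative results on growing windows were obtained in dimension one, for
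the number of points in a set, by Meckes and Meckes \cite{MM} and by Cai and
Taljan \cite{CT}. Weak convergence on general compact manifolds is proved
in \cite{KS2}. We know of no earlier lower bound that is uniform over
charts. The nearest geometric result belongs to elasticity theory
\cite{MS,KM}; see Remark~\ref{rem:elastic}.

The paper is arranged in the following way. Section~\ref{sec:dpp} collects
estimates for the Hellinger distance. Sections~\ref{sec:spherical} and
\ref{sec:harmonic} treat the two ensembles in explicit charts.
Section~\ref{sec:charts} proves the lower bound for arbitrary charts.

\section{Distance between determinantal point processes}\label{sec:dpp}

Throughout, $d\ge2$, $B=B_R$ and $\kappa=L^{-2}$. We write $\sigma$ for the
surface measure on $\SS^d_L$ and $\dist$ for the geodesic distance. Positive
constants $c,C$ depend only on $d$ and on the family of processes.

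\subsection{Charts}

The exponential map of the unit sphere is
$\Exp X=(X\sin|X|/|X|,\cos|X|)$. With
$W(X,Y)=|X|^2|Y|^2-(X\cdot Y)^2$, we have
\begin{equation}\label{eq:chord}
 |\Exp X-\Exp Y|^2=|X-Y|^2-\tfrac1{12}|X-Y|^4-\tfrac13W(X,Y)+\cdots,
\end{equation}
where the omitted terms have even degree at least six. The chart
$\Phi_{\exp}(x)=L\Exp(x/L)$ has Jacobian $\{\sin(|x|/L)/(|x|/L)\}^{d-1}$.

A chart $\Phi$ maps Borel sets to Borel sets, so $\sigma\circ\Phi$ is a
finite measure on $B$. On a set where this measure equals $J(x)dx$, the
pullback of a DPP with kernel $K_L$ is the DPP with kernel
\begin{equation}\label{eq:pull}
 \sqrt{J(x)}\,K_L(\Phi x,\Phi y)\sqrt{J(y)}
\end{equation}
with respect to $dx$.

The Hellinger distance is defined by
$h(\PP,\PP')^2=1-\int\sqrt{d\PP\,d\PP'}$. It does not increase when point
processes are restricted to a subset. We write
\[
 h\approx\varepsilon\quad\text{if}\quad
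 c(1-h)^2\varepsilon\le h\le C\varepsilon .
\]
In that case $h$ is comparable to $\min\{1,\varepsilon\}$, and $h\to1$ as
$\varepsilon\to\infty$.

\subsection{Lower bounds}

The first lemma is a standard second moment estimate.

\begin{lmm}\label{lem:moment}
Let a real statistic $S$ have means $m,m'$ and standard deviations $s,s'$
under $\PP,\PP'$. If $h=h(\PP,\PP')<1$, then
\[
 |m-m'|\le\sqrt2\,\frac{h}{1-h}\,(s+s').
\]
\end{lmm}
\begin{proof}
Let $u,v$ be the square roots of the densities and
$a=\langle u,v\rangle=1-h^2$. Then
$(m'-m)a=\langle(S-m)u,v\rangle-\langle u,(S-m')v\rangle$. As
$(S-m)u\perp u$ and $(S-m')v\perp v$, the right-hand side has modulus at
most $(s+s')\sqrt{1-a^2}\le\sqrt2\,h(s+s')$. Finally, $a\ge1-h$.
\end{proof}

For a DPP with Hermitian kernel $K$ we have
$\Var\sum f(x)\le\int f(x)^2K(x,x)dx$. If $K$ is a projection, this
variance equals $\frac12\iint(f(u)-f(v))^2|K(u,v)|^2$. In particular, let
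$K$ be a projection on $\SS^d_L$ or $\R^d$, and let $f$ be bounded by $C$,
$C/R$-Lipschitz, and supported on a set of measure at most $CR^d$. Then
\begin{equation}\label{eq:var}
 \Var\sum f\le CR^d\sup_u\int\min\{1,\dist(u,v)/R\}^2|K(u,v)|^2dv .
\end{equation}

\begin{lmm}\label{lem:pair}
Consider a DPP on a Borel subset of $B$ with a positive semidefinite kernel
$K$ such that $K(x,x)\le M$ and $\int|K(x,y)|^2dy\le M$ for all $x$. If $f$
is real, symmetric, and zero for $|x-y|>1$, then
\[
 \Var\sum_{x\ne y}f(x,y)\le C(d,M)\iint f^2 .
\]
\end{lmm}
\begin{proof}
In terms of the correlation functions $\rho^{(k)}\le M^k$, the variance is
\begin{multline*}
 2\int f^2\rho^{(2)}+4\int f(x,y)f(x,y')\rho^{(3)}(x,y,y')\\
 +\int f(x,y)f(x',y')
 \{\rho^{(4)}(x,y,x',y')-\rho^{(2)}(x,y)\rho^{(2)}(x',y')\}.
\end{multline*}
The function $F(x)=\int|f(x,y)|dy$ satisfies $\int F^2\le C\iint f^2$, which
settles the first two terms. The expression in braces is a sum over the
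permutations that do not preserve $\{x,y\}$, and each of these has two
factors joining $\{x,y\}$ to $\{x',y'\}$. Its modulus is thus at most
$CM^2\sum|K(a,a')|^2$, summed over $a\in\{x,y\}$ and $a'\in\{x',y'\}$. So
the last term is at most
$CM^2\iint F(x)F(x')|K(x,x')|^2\le CM^3\int F^2$.
\end{proof}

\subsection{Upper bounds}

Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the trace and Hilbert--Schmidt norms.
We use the inequalities of Powers--St{\o}rmer \cite{PS} and Araki--Yamagami
\cite{AY}: for bounded operators,
\begin{equation}\label{eq:ineq}
 \|\sqrt X-\sqrt Y\|_2^2\le\|X-Y\|_1\ \ (X,Y\ge0),\qquad
 \big\||X|-|Y|\big\|_2\le\sqrt2\,\|X-Y\|_2 .
\end{equation}
For a trace class operator $0\le A\le I$ on $L^2(B)$, let $\PP_A$ be the law
of its DPP. The compression of an operator $P$ to $L^2(B)$ is denoted by
$P_B$. Part (i) below is a variant of bounds of Baraud \cite{B13,B26}, and
its proof starts from his argument for projections.

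\begin{lmm}\label{lem:upper}
Let $A,A'$ be as above, and let $P,Q$ be locally trace class orthogonal
projections on $L^2(\R^d)$.
\begin{enumerate}
\item[(i)] $h(\PP_A,\PP_{A'})^2\le\frac12\|\sqrt A-\sqrt{A'}\|_2^2
 +\frac12\|\sqrt{I-A}-\sqrt{I-A'}\|_2^2\le\|A-A'\|_1$.
\item[(ii)] $h(\PP_{P_B},\PP_{Q_B})\le\sqrt2\,\|(P-Q)\one_B\|_2$.
\item[(iii)] If $E$ is Hilbert--Schmidt and $PEP=(I-P)E(I-P)=0$, then
\[
 h(\PP_A,\PP_{P_B})\le3\|E\|_2+\|A-P_B-E_B\|_1^{1/2}.
\]
\end{enumerate}
\end{lmm}
\begin{proof}
(i) Suppose first that the ranges of $A,A'$ lie in a space $V$ with
orthonormal basis $e_1,\dots,e_m$. The vectors
$f_j=\sqrt A\,e_j\oplus\sqrt{I-A}\,e_j\in V\oplus V$ are orthonormal.
Identify the second copy of $V$ with $\ell^2(\{1,\dots,m\})$. Then the $f_j$
define a projection DPP on $B\sqcup\{1,\dots,m\}$ whose restriction to $B$
has law $\PP_A$. Define $f_j'$ from $A'$ in the same way. By the
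Cauchy--Binet formula, $1-h^2\ge|\det(\langle f_j,f_k'\rangle)|$. The
singular values $s_j$ of this matrix lie in $[0,1]$, so
\[
 h^2\le1-\prod s_j\le\sum(1-s_j)
 \le m-\operatorname{Re}\sum\langle f_j,f_j'\rangle
 =\tfrac12\sum\|f_j-f_j'\|^2 .
\]
This is the first inequality, and \eqref{eq:ineq} gives the second. In
general, approximate $A$ and $A'$ by finite spectral truncations. The square
roots converge by \eqref{eq:ineq}. The laws converge in total variation,
because a DPP is a mixture of projection DPPs in which the eigenfunctions
are selected independently \cite[Section 4.5]{HKPV}.

(ii) Apply (i) and \eqref{eq:ineq}, noting that $\sqrt{P_B}=|P\one_B|$ and
$\sqrt{I-P_B}=|(I-P)\one_B|$ on $L^2(B)$.

(iii) Replacing $E$ by $(E+E^*)/2$, we may take $E$ self-adjoint. Then
$G=[E,P]$ is skew-adjoint, $\|G\|_2=\|E\|_2$ and $[G,P]=E$. By Taylor's
formula, the projection $Q=e^GPe^{-G}$ satisfies $\|Q-P\|_2\le\|E\|_2$ and
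$\|Q-P-E\|_1\le\frac12\|[G,E]\|_1\le\|E\|_2^2$. It is locally trace class
since $Q\one_B$ is Hilbert--Schmidt. Now compare $A$ with $Q_B$ by (i), and
$Q_B$ with $P_B$ by (ii).
\end{proof}

\section{Spherical ensemble in two charts}\label{sec:spherical}

Here $d=2$ and $L=\sqrt N$. Let $(\theta,\varphi)$ be polar coordinates on
$\SS^2_L$ and put $t=N\sin^2(\theta/2)$, so that $d\sigma=2\,dt\,d\varphi$.
The kernel of the spherical ensemble \cite{K09}, \cite[Section 2.2]{KS} can
be written as
\begin{gather*}
 K_L=\frac1{4\pi}\sum_{k=1}^N\sqrt{b_k(t)b_k(t')}\,
 e^{\sqrt{-1}(k-1)(\varphi-\varphi')},\\
 b_k(t)=\binom{N-1}{k-1}\Big(\frac tN\Big)^{k-1}\Big(1-\frac tN\Big)^{N-k}.
\end{gather*}
On the plane put $T=|x|^2/4$. The Ginibre kernel of density $1/4\pi$ is the
same sum over all $k\ge1$, with $b_k(t)$ replaced by
$\gamma_k(T)=T^{k-1}e^{-T}/(k-1)!$. At distance $r$, the squared moduli of
the two kernels are $(4\pi)^{-2}$ times
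\begin{equation}\label{eq:gsph}
 \cos^{2N-2}(r/2L)\le e^{-r^2/8}\quad\text{and}\quad e^{-r^2/4}.
\end{equation}

Lambert's equal-area chart $\Phi_{\mathrm{La}}$ is given by $t=T$, and
$\Phi_{\exp}$ by $t=N\sin^2\sqrt{T/N}$. Both preserve $\varphi$.

\begin{prp}\label{prp:sph}
For $1\le R\le\sqrt N/4$,
\[
 h(\Phi_{\mathrm{La}})\le C\,R^3/N,\qquad h(\Phi_{\exp})\approx R^4/N .
\]
\end{prp}
\begin{proof}
Put $p=2$ for $\Phi_{\mathrm{La}}$ and $p=3$ for $\Phi_{\exp}$, and let
$m=R^2/4$. Extend the chart to the disc that covers the sphere minus the
south pole. Then \eqref{eq:pull}, extended by zero, is a projection $Q$ on
$L^2(\R^2)$. Let $P$ be the Ginibre projection. Let $\tilde b_k$ be the
density of $T$ when $t$ has density $b_k$, and put $u_k=\sqrt{\gamma_k}$ and
$v_k=\tilde b_k^{1/2}$, with $v_k=0$ for $k>N$. Write $\|\cdot\|$ and
$\|\cdot\|_{(m)}$ for the norms of $L^2(0,\infty)$ and $L^2(0,m)$.
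Separating the angular modes gives
\begin{equation}\label{eq:modes}
 \|(P-Q)\one_B\|_2^2\le2\sum_{k\ge1}
 \big\{\|u_k-v_k\|^2\|u_k\|_{(m)}^2+\|u_k-v_k\|_{(m)}^2\big\}.
\end{equation}

We first show that
\begin{equation}\label{eq:one}
 \|u_k-v_k\|^2\le Ck^p/N^2 .
\end{equation}
We may assume $k\le N/2$. The Laguerre operator has spectral gap one, that
is, $\Var_{\gamma_k}F\le\int TF'^2\gamma_k\,dT$. Take $F=v_k/u_k$ and put
$\ell_k=\log(\tilde b_k/\gamma_k)$. This gives
\[
 \|u_k-v_k\|^2\le2(1-\langle u_k,v_k\rangle^2)
 \le\tfrac12\,\EE[T\ell_k'(T)^2],
\]
where $w=t/N$ has the law $\mathrm{Beta}(k,N-k+1)$. For Lambert's chart,
\[
 \ell_k=\sum_{j<k}\log(1-j/N)+(N-k)\log(1-T/N)+T,
\]
and so $T\ell_k'^2=w(k-Nw)^2/\{N(1-w)^2\}$. Absorbing $w/(1-w)^2$ into the
beta density, we find that the expectation is at most
$k(k+2)/\{(N-k)(N-k-1)\}$. For the exponential chart, put $s=\sqrt{T/N}$, so
that $w=\sin^2s$. Then
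\begin{gather*}
 \ell_k=\sum_{j<k}\log(1-j/N)+(2k-1)\log\frac{\sin s}s
 +(2N-2k+1)\log\cos s+Ns^2,\\
 \partial_s\ell_k=(2k-1)(\cot s-s^{-1}+\tan s)-2N(\tan s-s).
\end{gather*}
Hence $T\ell_k'^2=(\partial_s\ell_k)^2/4N\le C(k^2w+N^2w^3)/\{N(1-w)\}$,
whose expectation is at most $Ck^3/N^2$. This proves \eqref{eq:one}.

Next let $k\ge6m$. Both $\gamma_k$ and $\tilde b_k$ are at most
$T^{k-1}/(k-1)!$, whose integral over $(0,m)$ is $m^k/k!\le2^{-k}$. If
$k\le N/2$, the formulas above give $|\ell_k|\le Ck^2/N$ on $(0,m)$. Since
$|u_k-v_k|\le\frac12|\ell_k|\max\{u_k,v_k\}$, we obtain
\[
 \|u_k\|_{(m)}^2\le2^{-k},\qquad
 \|u_k-v_k\|_{(m)}^2\le C2^{-k}k^4/N^2 .
\]
These two bounds also hold, trivially, for $k>N/2$. Thus \eqref{eq:modes} is
at most $CN^{-2}(1+\sum_{k<6m}k^p)\le CR^{2p+2}/N^2$, and
Lemma~\ref{lem:upper}(ii) gives both upper bounds.

For the lower bound use the statistic $\sum(1-|x|/R)_+$. In the exponential
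chart the density is at most $(1-|x|^2/7N)/4\pi$, so the two means differ by
at least $cR^4/N$. Both variances are bounded, by \eqref{eq:var} and
\eqref{eq:gsph}. Lemma~\ref{lem:moment} finishes the proof.
\end{proof}

\section{Harmonic ensembles in normal coordinates}\label{sec:harmonic}

Put $\alpha=d/2$ and $L=n+\alpha$. The harmonic ensemble \cite{BMO} is the
DPP of the projection onto the spherical harmonics of degree at most $n$.
By \cite[Proposition 4.2]{KS}, its kernel is a multiple of the Jacobi
polynomial $P_n^{(\alpha,\alpha-1)}$. On $\SS^d_L$ the hypergeometric series
of this polynomial reads
\begin{gather*}
 K_L(u,v)=\varrho_LF(|u-v|^2),\qquad
 F(t)=\sum_{j\ge0}p_j\frac{(-t/4)^j}{(\alpha+1)_j\,j!},\\
 p_j=\prod_{i=0}^{j-1}\{1-\kappa(\alpha+i)^2\}\in[0,1].
\end{gather*}
Let $\phi$ be the same series with all $p_j$ replaced by $1$. The Bessel
kernel is $\varrho\,\phi(|x-y|^2)$ with $\varrho=|B_1|/(2\pi)^d$. It is the
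kernel of the Fourier multiplier $P$ with symbol $\one_{B_1}$. The number of
points is $(2L/d!)\prod_{i=1}^{d-1}(L+i-\alpha)$, and therefore
\begin{equation}\label{eq:density}
 \varrho_L=\varrho\,\{1-c_d\kappa+O(\kappa^2)\},\qquad
 c_d=d(d-1)(d-2)/24 .
\end{equation}

Let $r=\dist(u,v)$. The classical estimate for Jacobi polynomials
\cite[Theorem 7.32.2]{Sz}, used at both endpoints, gives
$|F|\le C(1+r)^{-(d+1)/2}$ for $r\le\pi L/2$ and
$|F|\le CL^{-1}(1+\pi L-r)^{-(d-1)/2}$ for $r\ge\pi L/2$. Consequently
\begin{equation}\label{eq:decay}
 |F|\le\frac C{1+r},\qquad
 F^2\,\{L\sin(r/L)\}^{d-1}\le\frac C{(1+r)^2}.
\end{equation}
Likewise $\phi(r^2)^2r^{d-1}\le C(1+r)^{-2}$.

We consider the charts $\Phi_\lambda(x)=L\Exp(\lambda x/L)$, $\lambda>0$.
The scaling in \cite{KS} is $\lambda=L/n$. Put
\[
 \tau=\lambda^2-1,\qquad\delta=|\tau|+\kappa R^2,\qquad
 \varepsilon=\delta R^{(d+1)/2},
\]
and assume that $R\ge1$ and that $\delta$ is small. Let $A$ be the
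pulled-back kernel \eqref{eq:pull} on $B$. We write $z=x-y$, $s=|z|^2$ and
$W=W(x,y)=|x|^2s-(x\cdot z)^2$. Below, $\phi$ and its derivatives are
evaluated at $s$ unless stated otherwise.

\begin{lmm}\label{lem:expand}
If $\varepsilon$ is sufficiently small, then
$\|A-P_B-\varrho D\|_1\le C\varepsilon^2$, where $D$ is the kernel on
$B\times B$ given by
\begin{gather*}
 D=a_1\phi+q_1\phi'
 -\kappa\{\alpha^2s\phi'+(\alpha+\tfrac12)s^2\phi''+\tfrac13s^3\phi'''\},\\
 a_1=\alpha\tau-c_d\kappa-\tfrac{d-1}{12}\kappa(|x|^2+|y|^2),\qquad
 q_1=\tau s-\kappa(W/3+s^2/12).
\end{gather*}
\end{lmm}
\begin{proof}
For a power series $a=\sum a_{\nu\nu'}x^\nu y^{\nu'}$ put
$\|a\|=\sum|a_{\nu\nu'}|R^{|\nu|+|\nu'|}$. This norm is submultiplicative.
Multiplying a kernel on $B\times B$ by $a$ increases its trace norm by a
factor of at most $\|a\|$. Call $q=\sum a_{jk}(x,y)z_jz_k$ a \emph{form},
and let $[q]$ be the infimum of $\sum\|a_{jk}\|$ over such representations.
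We have $\|\phi\|_1=|B|$, and we claim that for $m\ge1$ and forms
$f_1,\dots,f_m$,
\begin{equation}\label{eq:trace}
 \|f_1\cdots f_m\phi^{(m)}\|_1\le C^mR^{d+m-1}[f_1]\cdots[f_m].
\end{equation}
Indeed,
\[
 \phi^{(m)}(|z|^2)=\frac{(-1/4)^m}{m!\,|B_1|}
 \int(1-|\xi|^2)_+^m\,e^{\sqrt{-1}\,\xi\cdot z}d\xi .
\]
A derivative of order $m$ of $(1-|\xi|^2)_+^m$ is the corresponding
derivative of the polynomial, multiplied by $\one_{B_1}$. By Cauchy's
estimates, a derivative of order $m+1$ is then a measure of total variation
at most $C^m(m+1)!$. So for $|\nu|=m+1$ the kernel $z^\nu\phi^{(m)}$ is a
superposition of rank one kernels $e^{\sqrt{-1}\xi\cdot(x-y)}$ with total
weight at most $C^m$, and its trace norm is at most $C^m|B|$. Each of the
remaining $m-1$ factors $z_j$ has norm $2R$. This proves \eqref{eq:trace}.

Next we expand $F$. Write $p_j=\sum_m\beta_m\,j(j-1)\cdots(j-m+1)$ by
Newton's formula. Then $\beta_0=1$, $|\beta_m|\le2^m/m!$, and
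$F(t)=\sum_m\beta_mt^m\phi^{(m)}(t)$. The relation
$p_{j+1}-p_j=-\kappa(\alpha+j)^2p_j$ becomes
\[
 (m+1)\beta_{m+1}=-\kappa\{(\alpha+m)^2\beta_m
 +(2\alpha+2m-1)\beta_{m-1}+\beta_{m-2}\},
\]
with $\beta_{-1}=\beta_{-2}=0$. Hence, up to $O(\kappa^2)$,
\[
 (\beta_1,\dots,\beta_5)=-\kappa\,(\alpha^2,\ \alpha+\tfrac12,\
 \tfrac13,\ 0,\ 0).
\]
Moreover $|\beta_m|\le(C\kappa^{1/3})^m$ for all $m$. For
$m\le\kappa^{-1/3}$ this follows from the recurrence by induction, and for
larger $m$ from $2^m/m!\le(2e/m)^m$.

Now $A=\varrho\,aF(t)$, where $t=|\Phi_\lambda x-\Phi_\lambda y|^2$ and $a$
is $\varrho_L/\varrho$ times the square roots of the two Jacobians. By
\eqref{eq:density}, $\|a_1\|\le C\delta$ and $\|a-1-a_1\|\le C\delta^2$.
Writing $\Exp X-\Exp Y$ as an integral over the segment, we see that
\eqref{eq:chord} is a quadratic form in $X-Y$ whose coefficients are even
entire functions of $(X,Y)$. Thus $t=s+q$ with $[q]\le C\delta$ and
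$[q-q_1]\le C\delta^2$. Taylor's formula gives
\[
 A=\varrho\,a\sum_{m,l\ge0}\frac{\beta_m}{l!}\,t^mq^l\phi^{(m+l)}(s).
\]
Put $\mu=\delta R$, so that $\kappa R^3\le\mu\le\varepsilon$. By
\eqref{eq:trace}, the term $(m,l)\ne(0,0)$ has trace norm at most
$CR^{d-1}|\beta_m|(CR)^m(C\mu)^l$. Here $|\beta_m|(CR)^m$ is $O(\mu)$ for
$m=1,2,3$, is $O(\mu^2)$ for $m=4,5$, and is at most $(C\mu^{1/3})^m$ for
$m\ge6$. So the terms other than $(0,0),(0,1),(1,0),(2,0),(3,0)$ contribute
$O(R^{d-1}\mu^2)$. In the term $(0,0)$ replace $a$ by $1+a_1$. In the other
four replace $a,t,q$ by $1,s,q_1$, and $\beta_1,\beta_2,\beta_3$ by their
linear parts in $\kappa$. The error is again $O(R^{d-1}\mu^2)$, and the
result is $P_B+\varrho D$. Finally, $R^{d-1}\mu^2=\varepsilon^2$.
\end{proof}

The next lemma shows that the first order term is a commutator with $P$.

\begin{lmm}\label{lem:comm}
There is an operator $E$ with $PEP=(I-P)E(I-P)=0$, $E_B=\varrho D$ and
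$\|E\|_2\le C\varepsilon$.
\end{lmm}
\begin{proof}
Let $\psi=\alpha\phi+s\phi'$. The equation
$s\phi''+(\alpha+1)\phi'=-\phi/4$ says that $\psi'=-\phi/4$. Let
$\Lambda=\sum_{j<k}(x_j\partial_k-x_k\partial_j)^2$, acting in $x$. Then
\[
 \Lambda\psi=2(d-1)(x\cdot y)\psi'+4W\psi''
 =-\tfrac{d-1}2(x\cdot y)\phi-W\phi'.
\]
Use $|x|^2+|y|^2=s+2x\cdot y$ in $a_1$, and eliminate $\phi'''$ and $\phi''$
by the differential equation. This yields
\begin{equation}\label{eq:D}
 D=\tau\psi+\kappa\Big\{\frac13\Lambda\psi
 -\frac{(d-1)(d-2)}{12}\psi+\frac1{24}s\phi\Big\}.
\end{equation}

We now compute with operators from $C_c^\infty$ to $C^\infty$. Let
$\sM=x\cdot\nabla$, $\sH=1+\Delta$, $P_0=P$ and $P_{k+1}=[\sM,P_k]$.
Commutation with $\sM$ acts on kernels depending on $s$ as $2s\partial_s+d$.
So $P_1$ has kernel $2\varrho\psi$ and $P_2$ has kernel
$\varrho(2d\psi-s\phi)$. Both $\Lambda$ and $\sH$ commute with $P$. In
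particular, $[\Lambda\sM,P]$ has kernel $2\varrho\Lambda\psi$. Since
$\Delta\psi=4s\psi''+2d\psi'=-\psi$, we have $\sH P_1=0$. Commuting this
twice with $\sM$, and using $[\sM,\sH]=2-2\sH$, we get
\[
 \sH P_2=-2P_1,\qquad \sH P_3=-4P_2-4P_1 .
\]
Together with $[\sM^2,P]=2P_1\sM+P_2$ and
$[\sM^3,P]=3P_1\sM^2+3P_2\sM+P_3$, this gives
\[
 [\sH\sM^3+3\sM^2+4\sM,\ P]=-P_2 .
\]
By \eqref{eq:D}, $\varrho D$ is therefore the kernel of $[G,P]$ with
$G=\tau\sM/2+\kappa G'$. Here $G'$ is a fixed differential operator whose
coefficients are polynomials of degree at most three.

Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ on $B_1$, and put
$E=[\chi(x/R)G,P]$. Since $G$ is local, $E_B=\varrho D$. Consider a term
$b\,\partial^\nu$ of $\chi(x/R)G$, where $b$ is $\chi(x/R)$ times a monomial
of degree $k$. In Fourier variables, $[b\,\partial^\nu,P]$ has the kernel
\[
 \mathrm{const}\cdot\hat b(\xi-\eta)\,\eta^\nu
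 \{\one_{B_1}(\eta)-\one_{B_1}(\xi)\}.
\]
This vanishes when $\xi$ and $\eta$ are both inside or both outside $B_1$,
which gives the first assertion. Since
$|B_1\triangle(B_1+\zeta)|\le C|\zeta|$, its squared $L^2$ norm is at most
\[
 C\int|\hat b(\zeta)|^2|\zeta|(1+|\zeta|)^{2|\nu|}d\zeta\le CR^{2k+d-1}.
\]
Hence $\|E\|_2\le C(|\tau|R+\kappa R^3)R^{(d-1)/2}=C\varepsilon$.
\end{proof}

\begin{thm}\label{thm:harm}
Let $d\ge2$. There is $\delta_0>0$ such that, if $R\ge1$ and
$|\lambda^2-1|+R^2/L^2\le\delta_0$, then the harmonic ensemble satisfies
\[
 h(\Phi_\lambda)\approx R^{(d+1)/2}\Big(|\lambda^2-1|+\frac{R^2}{L^2}\Big).
\]
\end{thm}
\begin{proof}
For the upper bound we may assume that $\varepsilon$ is small, and then it
follows from Lemmas~\ref{lem:upper}(iii), \ref{lem:expand} and
\ref{lem:comm}. For the lower bound, note that on $B$
\[
 A(x,x)/\varrho-1=\alpha\tau-c_d\kappa-\tfrac{d-1}6\kappa|x|^2+O(\delta^2).
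\]
Fix radial Lipschitz functions $f_0,f_1$, vanishing outside $B_1$, such that
the matrix $(\int f_i|x|^{2j}dx)_{i,j=0,1}$ is the identity. The means of
$\sum f_i(x/R)$ under the two laws differ by $\varrho R^d$ times
$\alpha\tau-c_d\kappa+O(\delta^2)$ for $i=0$, and by $\varrho R^d$ times
$-\frac{d-1}6\kappa R^2+O(\delta^2)$ for $i=1$. If $\delta_0$ is small, one
of these differences has modulus at least $c\delta R^d$. By \eqref{eq:var}
and \eqref{eq:decay}, all the variances are at most $CR^{d-1}$. Now apply
Lemma~\ref{lem:moment}.
\end{proof}

\begin{rem}
For $\lambda=1$ the distance is of order $\min\{1,R^{(d+5)/2}/n^2\}$. For
$\lambda=L/n$ there is the additional term $R^{(d+1)/2}/n$. This gives the
last two rows of the table in Section~\ref{sec:intro}; radii beyond the
range of the theorem are handled by restriction to a smaller ball. The
device of shifting the scale to remove a term of order $1/n$ is familiar at
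the hard edge of random matrices \cite{Bo}.
\end{rem}

\section{Scaling limits in arbitrary charts}\label{sec:charts}

Consider DPPs on $\SS^d_L$, for an unbounded set of radii $L$, and a DPP on
$\R^d$. Their kernels $K_L$ and $K$ are assumed to be continuous and
Hermitian, to define operators between $0$ and $I$, and to be isotropic:
\begin{align*}
 K_L(u,u)&=\varrho_L,& |K_L(u,v)|^2&=\varrho_L^2\,g_L(\dist(u,v)),\\
 K(x,x)&=\varrho>0,& |K(x,y)|^2&=\varrho^2g(|x-y|).
\end{align*}
We say that condition (R) holds if
\begin{enumerate}
\item[(R1)] $\varrho_L=\varrho+O(\kappa)$, and $g_L=g+O(\kappa)$ uniformly
 on bounded intervals;
\item[(R2)] $g$ is $C^2$ on $[0,\infty)$, with $g'(0)=0$ and $g''(0)<0$;
\item[(R3)] $\limsup_{L\to\infty}\sup_{r\ge r_1}g_L(r)<1$ for every $r_1>0$.
\end{enumerate}
The spherical ensemble satisfies (R) by \eqref{eq:gsph}. For the harmonic
ensemble, (R1) follows from \eqref{eq:density} and
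$0\le1-p_j\le\kappa j(\alpha+j)^2$, and (R2) from the series for $\phi$.
Property (R3) follows from (R1), \eqref{eq:decay}, and $|\phi(r^2)|<1$ for
$r>0$.

We begin with a deterministic statement: a chart cannot nearly preserve
volume without stretching many short distances. Fix $0<r_0\le1$. For a chart
$\Phi$ put
\begin{gather*}
 e(x,y)=\min\big\{1,\ (\dist(\Phi x,\Phi y)^2-|x-y|^2)_+\big\},\\
 \cE=\iint_{x,y\in B,\ |x-y|\le r_0}e(x,y)^2\,dx\,dy .
\end{gather*}
Let $B'\subset B$ be a Borel set on which $\sigma\circ\Phi=J\,dx$ with
$J\le2$, and put
\[
 \cV=|B\setminus B'|+\int_{B'}|J-1|\,dx .
\]

\begin{prp}\label{prp:geom}
There is $C=C(d,r_0)$ such that, for $1\le R\le L/C$,
\[
 \kappa R^2\le C\big(R^{-d}\cV+R^{1-d}\cE+R^{-d/2}\cE^{1/2}\big).
\]
\end{prp}
\begin{proof}
We estimate, for a suitable $\Omega\subset\SS^d_L$, the quantity
\[
 \cI(\Omega)=\iint_{\Omega\times\Omega}|u-v|^2\,d\sigma\,d\sigma
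 =2L^2\sigma(\Omega)^2-2\Big|\int_\Omega u\,d\sigma\Big|^2
\]
from both sides. Let $X,Y$ be independent and uniform on $B$.

\emph{Step 1: long distances.} For $x,y\in B$, let $m\in\{1,2,4,\dots\}$ be
minimal with $|x-y|\le mr_0$; thus $m\le CR$. Put
\[
 x_i=x+\frac im(y-x),\qquad U(x,y)=\sum_{i=0}^{m-1}e(x_i,x_{i+1})^2 .
\]
For fixed $m$ and $i$, the linear map $(x,y)\mapsto(x_i,x_{i+1})$ has
Jacobian $m^{-d}$. Summing over $i$ and over the dyadic values of $m$, we
obtain
\begin{equation}\label{eq:p}
 p:=\EE\,U(X,Y)\le|B|^{-2}\sum_m m^{d+1}\cE\le CR^{1-d}\cE .
\end{equation}
If $U(x,y)<1$, then the truncation in $e$ is inactive at every step, and
\begin{equation}\label{eq:long}
 \dist(\Phi x,\Phi y)^2\le|x-y|^2+CR^{3/2}U(x,y)^{1/2}.
\end{equation}
This is immediate for $m=1$. For $m\ge2$ the steps are longer than $r_0/2$,
so the $i$-th step is stretched by at most $e(x_i,x_{i+1})/r_0$. The
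triangle and Cauchy--Schwarz inequalities give
$\dist(\Phi x,\Phi y)\le|x-y|+\sqrt{mU}/r_0$, and \eqref{eq:long} follows.

\emph{Step 2: an upper bound.} Since $\PP(U(X,Y)\ge1)\le p$, there is $x_0$
such that $G=\{y\in B:U(x_0,y)<1\}$ satisfies $|B\setminus G|\le p|B|$. By
\eqref{eq:long}, $\Phi(G)$ has diameter at most $CR$. Put
\[
 \Omega=\Phi(G\cap B'),\qquad\omega=p+\cV/|B| .
\]
We may assume $\omega<1$, as otherwise the assertion follows from
\eqref{eq:p}. Note that $\int_B|J\one_{G\cap B'}-1|\le\omega|B|$.

We have $|u-v|^2=c_L(\dist(u,v)^2)$ with
$c_L(s)=2L^2\{1-\cos(\sqrt s/L)\}$, which is increasing and $1$-Lipschitz on
$[0,\pi^2L^2]$. Write $\cI(\Omega)$ as an integral over $(G\cap B')^2$.
Removing the weight $J(x)J(y)$ costs at most $CR^2\omega|B|^2$, and so does
discarding the pairs with $U\ge1$. For the other pairs use \eqref{eq:long}.
We get
\begin{equation}\label{eq:Iup}
 |B|^{-2}\cI(\Omega)\le\EE\,c_L(|X-Y|^2)+CR^{3/2}p^{1/2}+CR^2\omega .
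\end{equation}

\emph{Step 3: a lower bound.} Among sets of given measure, the integral of a
linear function is largest on a cap. So caps maximize
$|\int_\Omega u\,d\sigma|$ and minimize $\cI$. Let $\Omega_*$ be a cap of
measure $|B|$; its diameter is at most $CR$. As
$\sigma(\Omega)\ge(1-\omega)|B|$ and $\cI$ increases with the set,
\begin{equation}\label{eq:Ilow}
 \cI(\Omega)\ge\cI(\Omega_*)-CR^2\omega|B|^2 .
\end{equation}
The radial measure preserving map $\Theta:B\to\Omega_*$ is
$\Theta(x)=L\Exp(\tilde x/L)$, where
\[
 \tilde x=x\{1+b\kappa|x|^2+O(\kappa^2|x|^4)\},\qquad
 b=\frac{d-1}{6(d+2)} .
\]
By \eqref{eq:chord}, up to $O(\kappa^2R^6)$,
\[
 |\Theta x-\Theta y|^2=c_L(|x-y|^2)
 +2b\kappa\,(x-y)\cdot(|x|^2x-|y|^2y)-\tfrac13\kappa W(x,y).
\]
Now $\EE|X|^4=dR^4/(d+4)$ and $\EE\,W(X,Y)=d(d-1)R^4/(d+2)^2$. Therefore
\begin{equation}\label{eq:cap}
 |B|^{-2}\cI(\Omega_*)=\EE\,c_L(|X-Y|^2)
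 +\frac{d^2(d-1)}{3(d+2)^2(d+4)}\,\kappa R^4+O(\kappa^2R^6).
\end{equation}
The coefficient of $\kappa R^4$ is positive. For small $R/L$, the relations
\eqref{eq:Iup}--\eqref{eq:cap} give
$\kappa R^2\le C(R^{-1/2}p^{1/2}+\omega)$. It remains to insert
\eqref{eq:p}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $d\ge2$ and assume (R). There are $c,R_0>0$ such that, for
$R_0\le R\le L/R_0$ and every Borel injection $\Phi:B_R\to\SS^d_L$,
\[
 h(\Phi)\ \ge\ c\,(1-h(\Phi))^2\,\frac{R^{(d+4)/2}}{L^2}.
\]
In particular, if $L\to\infty$ and $R/L^{4/(d+4)}\to\infty$, then the total
variation distance tends to $1$ uniformly over all charts.
\end{thm}
\begin{proof}
We may assume $h<1$, and we put $\vartheta=h/(1-h)$. Note that $L\ge R_0^2$
is large. We bound $\cV$ by a one-point statistic and $\cE$ by a two-point
statistic.

Let $J\,dx$ be the absolutely continuous part of $\sigma\circ\Phi$, and
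remove from $B$ a Lebesgue null set carrying the singular part. This does
not increase $h$. The pulled-back process then has the kernel
\eqref{eq:pull} and the density $\varrho\tilde J$, where
$\tilde J=(\varrho_L/\varrho)J$. For the statistic $\sum f(x)$ with
$f=(\tilde J-1)/(\tilde J+1)$, the difference of the means is
\[
 \Delta_1=\varrho\int\frac{(\tilde J-1)^2}{\tilde J+1}\,dx<\infty,
\]
and both variances are at most $\Delta_1$. Lemma~\ref{lem:moment} gives
$\Delta_1\le8\vartheta^2$. Hence the set $B'=\{|\tilde J-1|\le1/2\}$, on
which $J\le2$, satisfies
\begin{equation}\label{eq:J}
 |B\setminus B'|+\int_{B'}(\tilde J-1)^2dx\le C\vartheta^2 .
\end{equation}
By the Cauchy--Schwarz inequality and (R1),
\begin{equation}\label{eq:V}
 \cV\le C(\vartheta^2+\vartheta R^{d/2}+\kappa R^d).
\end{equation}

Next we choose $r_0$. By (R2) there is $r_1\in(0,1]$ such that
$g(r)-g(r')\ge c(r'^2-r^2)$ for $0\le r\le r'\le r_1$. By (R3) there is
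$c'>0$ such that $g_L(r')\le1-2c'$ for all $r'\ge r_1$ and all large $L$.
Take $r_0\le r_1$ with $g\ge1-c'$ on $[0,r_0]$. Treating the cases
$r'\le r_1$ and $r'>r_1$ separately, and using (R1) in the first, we find
\begin{equation}\label{eq:invert}
 \min\{1,(r'^2-r^2)_+\}\le C\{|g(r)-g_L(r')|+\kappa\}
 \qquad(r\le r_0,\ r'\le\pi L).
\end{equation}

For $x,y\in B'$ with $|x-y|\le r_0$, let
\[
 f(x,y)=\tilde J(x)\tilde J(y)\{1-g_L(\dist(\Phi x,\Phi y))\}
 -\{1-g(|x-y|)\},
\]
and let $f=0$ otherwise. On these pairs, $\varrho^2f$ is the difference of
the two-point correlation functions. So the means of $\sum_{x\ne y}f(x,y)$
differ by $\varrho^2\iint f^2$. Lemma~\ref{lem:pair} applies to both
processes on $B'$. For the pulled-back process this holds because
$J\le2$ and, by the injectivity of $\Phi$,
\[
 \int_{B'}|K_L(\Phi x,\Phi y)|^2J(y)\,dy
 \le\int|K_L(\Phi x,v)|^2d\sigma(v)\le\varrho_L .
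\]
Lemma~\ref{lem:moment} now yields $\iint f^2\le C\vartheta^2$. By
\eqref{eq:invert} and $0\le g_L\le1$, the same pairs satisfy
\[
 e(x,y)\le C\{|f(x,y)|+|\tilde J(x)-1|+|\tilde J(y)-1|+\kappa\}.
\]
Pairs with a point outside $B'$ contribute at most $C|B\setminus B'|$ to
$\cE$. In view of \eqref{eq:J},
\begin{equation}\label{eq:E}
 \cE\le C(\vartheta^2+\kappa^2R^d).
\end{equation}

Substitute \eqref{eq:V} and \eqref{eq:E} into Proposition~\ref{prp:geom}:
\[
 \kappa R^2\le C\big(\vartheta R^{-d/2}+\vartheta^2R^{1-d}
 +\kappa+\kappa^2R\big).
\]
If $R_0$ is large, the last two terms are absorbed by the left-hand side.
Since $R^{1-d}\le R^{-d/2}$ for $d\ge2$, we conclude that
\[
 \kappa R^{(d+4)/2}\le C(\vartheta+\vartheta^2)=Ch/(1-h)^2 .
\]
The last assertion follows, after restriction to a smaller ball if
$R>L/R_0$.
\end{proof}

Together with Proposition~\ref{prp:sph}, this settles the problem for the
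spherical ensemble.

\begin{cor}
There is a constant $R_0$ such that the spherical ensemble of $N$ points
satisfies, for $R_0\le R\le\sqrt N/R_0$,
\[
 \inf_\Phi h(\Phi)\approx R^3/N,\qquad
 h(\Phi_{\mathrm{La}})\approx R^3/N,\qquad
 h(\Phi_{\exp})\approx R^4/N .
\]
\end{cor}

The disc $B_R$ contains $R^2/4$ Ginibre points on average. So the best
charts reproduce $o(N^{2/3})$ points and no more, and the exponential map
reproduces $o(N^{1/2})$ points and no more. The bound of
Theorem~\ref{thm:main} is also attained in higher dimensions.

\begin{prp}\label{prp:example}
For every $d\ge2$ there are a family satisfying (R) and a constant $R_0$
such that $h(\Phi_{\exp})\approx R^{(d+4)/2}/L^2$ for $R_0\le R\le L/R_0$.
\end{prp}
\begin{proof}
Take a smooth even function $w\ge0$, supported in $(-1,1)$, with
$0<\int_{\R^d}w(|x|)dx\le1/2$. Let $T$ and $T_L$ have the kernels $w(|x-y|)$
and $w(\dist(u,v))$. Both have norm at most $1/2$. Put $K=T^2$ and
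$K_L=T_L^2$. Normal coordinates distort bounded balls by a factor
$1+O(\kappa)$, which gives (R1). The kernel $K$ is the Fourier transform of
a nonnegative radial Schwartz function, which gives (R2) and $g(r)<1$ for
$r>0$. Since $g_L(r)=0$ for $r\ge2$, (R3) holds too.

The two kernels on $B$ are $X^*X$ and $X'^*X'$, where $X=T\one_B$ and $X'$
is $T_L\one_{\Phi_{\exp}(B)}$ written in the exponential chart of $B_{R+1}$.
On that ball, distances and volumes are distorted by a factor
$1+O(\kappa R^2)$. So the kernel of $X-X'$ is $O(\kappa R^2)$ and is
supported on a set of measure $O(R^d)$. By \eqref{eq:ineq},
$\||X|-|X'|\|_2\le C\kappa R^{(d+4)/2}$. The function $\sqrt{1-s^2}$ is
Lipschitz on $[0,1/2]$, hence Lipschitz in the Hilbert--Schmidt norm on
self-adjoint operators with spectrum there. Lemma~\ref{lem:upper}(i) now
gives the upper bound, and Theorem~\ref{thm:main} the lower bound.
\end{proof}

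\begin{rem}\label{rem:elastic}
Maor and Shachar \cite{MS} showed that the least elastic energy per unit
volume needed to flatten a small geodesic ball, about a point of nonzero
curvature, scales like the fourth power of its radius. Kr\"omer and M\"uller
\cite{KM} treated curved targets. In our units the total energy is
$\kappa^2R^{d+4}$, the square of the quantity in Theorem~\ref{thm:main}.
Those results concern Sobolev maps. Proposition~\ref{prp:geom} allows
discontinuous maps and an energy that is truncated and one-sided, which is
what two-point statistics provide. Baraud \cite{B26} bounds the Hellinger
distance from below by differences of squared kernels for translation
invariant DPPs on a torus; our bound on $\iint f^2$ is of the same kind.
\end{rem}

\begin{rem}
For the harmonic ensemble, the lower bound in Theorem~\ref{thm:harm} detects
the distortion of volume by the exponential map. It says nothing about
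volume preserving charts. We do not know whether such a chart works in the
range $n^{4/(d+5)}\ll R\ll n^{4/(d+4)}$.
\end{rem}

\end{document}
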